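# Iterated sums under association: a rough invariance principle and estimation of the covariance of the limit empirical process with summable covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

For centered, square integrable, associated random vectors we bound the $p$-variation, $p>2$, of the partial sums and the $p/2$-variation of the iterated sums in terms of the variance of the total sum alone. We deduce that every strictly stationary associated sequence with summable covariances satisfies the invariance principle in the rough path sense. The limit of the iterated sums contains the one-sided series of covariances. For indicator variables this is the series $\sum_k\varphi_k(s,t)$ that determines the covariance of the limit empirical process. Under the same assumptions, and for fixed $(s,t)$, we show that its truncated histogram estimator is strongly consistent when the number of lags tends to infinity and is $O(\sqrt n)$. After recentering, $o(n/\log\log n)$ lags are allowed. Neither order can be enlarged.

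**Keywords:** association, empirical process, iterated sums, rough paths, strong consistency.

**AMS Classification:** 60F17, 60E15, 60L20, 62G20.

## 1 Introduction, assumptions and definitions

Consider a strictly stationary sequence $X_n$, $n\ge1$, with marginal distribution function $F$. Suppose that it is associated, which means that any two coordinatewise nondecreasing functions of finitely many terms have nonnegative covariance whenever this exists (Esary *et al.* [10]). The Gaussian limits obtained for its empirical process have covariance

$$\Gamma(s,t)=F(s\wedge t)-F(s)F(t)+\Lambda(s,t)+\Lambda(t,s),\qquad \Lambda(s,t)=\sum_{k\ge1}\varphi_k(s,t),$$

where $\varphi_k(s,t)=\mathrm P(X_1\le s,X_{k+1}\le t)-F(s)F(t)$. Writing $F_n$ for the empirical distribution function, Henriques and Oliveira [12] estimate $\Lambda(s,t)$ by

$$\sum_{k=1}^{q_n}\widehat\varphi_{k,n}(s,t),\qquad \widehat\varphi_{k,n}(s,t)=\frac1{n-k}\sum_{i=1}^{n-k}\mathbf 1\{X_i\le s,\,X_{i+k}\le t\}-F_n(s)F_n(t).\tag{1}$$

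Their condition for strong consistency covers geometrically decreasing covariances with $q_n=n^\beta$, $\beta<1/3$, and fails for polynomially decreasing ones. Their later paper [13] gives convergence rates, again under decay assumptions. It is natural to ask whether the mere finiteness of $\Gamma$ is enough.

Summability of the covariances is enough for the central limit theorem (Newman [18]) and the invariance principle (Newman and Wright [20], Burton *et al.* [4]). It also gives $L^2$ consistency of a block estimator of the limiting standard deviation (Peligrad and Suresh [21]). The estimator (1) lies outside this theory. It is essentially an iterated sum $\sum_{0<j-i\le q}U_iV_j$, one-sided and sharply truncated, and such sums are not controlled by uniform convergence of the partial sum process.

We therefore develop the limit theory of iterated sums under association.

- Theorem 1 is a variational inequality for partial and iterated sums, uniform in the truncation. It needs only association and second moments.
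- Theorem 2 is the rough invariance principle for strictly stationary associated sequences with summable covariances. It identifies $\Lambda$ as the correction to the Itô integral. Thus $\Lambda$ itself, and not only its symmetric part, governs diffusion approximations.
- Theorem 3 shows that, if $\Gamma(s,s)$ and $\Gamma(t,t)$ are finite, (1) is strongly consistent whenever $q_n\to\infty$ and $q_n=O(\sqrt n)$. A recentered version allows $q_n=o(n/\log\log n)$. Section 4 shows that both orders are optimal. These statements are for fixed $(s,t)$.

For martingales, variational inequalities are due to Lépingle [16] for sums, and to Chevyrev and Friz [6] and Kovač and Zorin-Kranich [15] for iterated sums. Rough invariance principles are known for independent variables [2], hyperbolic dynamical systems [14] and Markov processes under a Kipnis–Varadhan condition [9], among others. Those proofs use independence or a martingale approximation, and we use neither for Theorems 1 and 2. We know of no earlier result of this kind for associated sequences with merely summable covariances. Strong consistency of lag window estimators has been proved under mixing conditions [7] or under a strong approximation with a rate [23].

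We work with random vectors $Y_i=(Y_i^1,\dots,Y_i^d)$, $i\ge1$. For an interval $I$ of integers put $\xi(I)=\sum_{i\in I}\sum_\alpha Y_i^\alpha$. Write $\xi_n=\xi((0,n])$ and $v_n=\mathrm{Var}\,\xi_n$.

**Assumptions**

**(A1)** The variables $Y_i^\alpha$ are centered, square integrable and jointly associated.

**(A2)** The sequence $Y_i$ is strictly stationary and the matrices $\gamma_k=\mathrm E(Y_1\otimes Y_{k+1})$ are summable.

Under both assumptions put $\Lambda=\sum_{k\ge1}\gamma_k$ and $\sigma^2=\lim v_n/n=\sup v_n/n$. We exclude the trivial case $\sigma=0$.

The empirical setting corresponds to

$$Y_i=\big(\mathbf 1\{X_i\le s\}-F(s),\ \mathbf 1\{X_i\le t\}-F(t)\big).\tag{2}$$

Here (A1) holds. All covariances are nonnegative and $v_n\le2n(\Gamma(s,s)+\Gamma(t,t))$, so (A2) holds exactly when $\Gamma(s,s)$ and $\Gamma(t,t)$ are finite.

## 2 Notation and preliminary results

Throughout, $U_i$ and $V_i$ are two fixed coordinates of $Y_i$, possibly the same. The letters $C,c$ denote positive constants that may change from line to line. For a finite real sequence $u$ let

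$$|u|_1=\sum_i|u_i|,\qquad |u|_*=\max_{I\text{ interval}}\Big|\sum_{i\in I}u_i\Big|.$$

A random variable is *$K$-Lipschitz on $I$* if it is a function of $(Y_i^\alpha)_{i\in I,\,\alpha\le d}$ with Lipschitz constant at most $K$ for the $\ell^1$ distance. Part (a) of the first lemma is classical (Newman [19]; see also [3]).

**Lemma 1** *Assume* (A1). *Let $W,W_1,\dots,W_m$ be 1-Lipschitz on $I$, let $W'$ be 1-Lipschitz on $I'$, and put $s^2=\mathrm{Var}\,\xi(I)$. Then:*

(a) $|\mathrm{Cov}(W,W')|\le\mathrm{Cov}(\xi(I),\xi(I'))$, *and in particular* $\mathrm{Var}\,W\le s^2$;

(b) $\mathrm P(|W-\mathrm EW|>x)\le4\,\mathrm P(|\xi(I)|>x/4)$ *for* $x\ge6s$;

(c) $\mathrm E\max_hW_h\le\max_h\mathrm EW_h+s\lceil\log_2m\rceil$.

**Proof:** The variables $\xi(I)\pm W$ and $\xi(I')\pm W'$ are nondecreasing. Adding the nonnegative quantities $\mathrm{Cov}(\xi(I)+W,\xi(I')-W')$ and $\mathrm{Cov}(\xi(I)-W,\xi(I')+W')$, and then changing the sign of $W$, gives (a).

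For (b), the variables $G_\pm=(\xi(I)\pm(W-\mathrm EW))/2$ are centered, nondecreasing and 1-Lipschitz, and their sum is $\xi(I)$. By association and Chebyshev's inequality,

$$\mathrm P(\xi(I)>x/4)\ge\mathrm P(G_\pm>x/2)\,\mathrm P(G_\mp\ge-x/4)\ge\tfrac12\mathrm P(G_\pm>x/2).$$

The same holds for lower tails. Since $W-\mathrm EW=G_+-G_-$, (b) follows.

By (a), $\mathrm E(W_h-\mathrm EW_h)_+\le s/2$, which proves (c) for $m=2$. A maximum of 1-Lipschitz variables is 1-Lipschitz, so the general case follows by repeated pairing. ■

We next remove the small oscillations of a sequence $u_1,\dots,u_n$. Given $H>0$, put $w_0=0$ and

$$w_i=\max\{-H,\min\{H,w_{i-1}+u_i\}\},\qquad u_i^H=w_{i-1}+u_i-w_i .$$

This is the play operator of hysteresis theory, closely related to the truncated variation of Łochowski [17]. Decomposing a path according to amplitude is familiar from proofs of Lépingle's inequality [22]. The advantage of this particular decomposition is that it contracts the $\ell^1$ distance, so Lemma 1 applies to it.

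**Lemma 2** (a) *We have $|u-u^H|_*\le2H$. For every interval $I$,*

$$\Big|\sum_{i\in I}u_i^H\Big|\le\max_{I'\subset I}\Big|\sum_{i\in I'}u_i\Big|,$$

*the maximum being over subintervals.*

(b) *For any two sequences, $|u^H-\tilde u^H|_1+|w_n-\tilde w_n|\le|u-\tilde u|_1$.*

(c) *Under* (A1), *the variable $M=\sum_{i\le n}|U_i^H|$ satisfies $\mathrm EM\le v_n/(2H)$ and $\|M\|_2\le v_n/(2H)+\sqrt{v_n}$.*

**Proof:** Let $S_k$ and $O_k$ be the partial sums of $u$ and $u^H$. Then $S_k-O_k=w_k$, which gives the first claim. Moreover $O_k$ is the point of $[S_k-H,S_k+H]$ nearest to $O_{k-1}$. Since $O_a\ge S_a-H$,

$$O_b\le\max\Big\{O_a,\max_{a<k\le b}S_k-H\Big\}\le O_a+\max_{a<k\le b}(S_k-S_a)_+ .$$

The lower bound is symmetric, and (a) follows.

Both $w_i$ and $u_i^H$ are nondecreasing functions of their sum $w_{i-1}+u_i$. Hence

$$|w_i-\tilde w_i|+|u_i^H-\tilde u_i^H|\le|w_{i-1}-\tilde w_{i-1}|+|u_i-\tilde u_i|,$$

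and summing gives (b).

Finally, $(w_{i-1}+U_i)^2=(w_i+U_i^H)^2\ge w_i^2+2H|U_i^H|$, so that $2HM\le\sum_i(U_i^2+2w_{i-1}U_i)$. By (b) and Lemma 1(a), applied to the sequence $U$, we have $\mathrm E(w_{i-1}U_i)\le\sum_{k<i}\mathrm{Cov}(U_k,U_i)$. Thus $2H\,\mathrm EM\le v_n$. As $M$ is 1-Lipschitz, its variance is at most $v_n$. ■

Under (A1) and (A2), the invariance principle of [4] states that

$$B^n_t=n^{-1/2}\sum_{i\le nt}Y_i,\qquad 0\le t\le1,$$

converges in law to a Brownian motion $B$ with covariance matrix $\gamma_0+\Lambda+\Lambda^{\mathsf T}$.

**Lemma 3** *Assume* (A1) *and* (A2). *Let $W_n$ be 1-Lipschitz on an interval of length $L_n\to\infty$. If $W_n/\sqrt{L_n}\to0$ in probability, then $\mathrm EW_n^2=o(L_n)$. In particular, if $Q_n=o(n)$,*

$$\mathrm E\max_{I\subset(0,n],\ |I|\le Q_n+1}\Big(\sum_{i\in I}U_i\Big)^2=o(n).\tag{3}$$

**Proof:** The variables $\xi_L^2/L$ converge in law, and their means converge to the mean of the limit, so they are uniformly integrable. By Lemma 1(a) and the hypothesis, $\mathrm EW_n/\sqrt{L_n}$ is bounded. Lemma 1(b) then shows that $W_n^2/L_n$ is uniformly integrable. In (3), the required convergence in probability follows from the invariance principle. ■

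The remaining two lemmas are needed only for the almost sure statements. A *dyadic interval* is a set $(kl,(k+1)l]$, where $k\ge0$ is an integer and $l$ is a power of two.

**Lemma 4** *Assume* (A1) *and* (A2). *There is a nonincreasing function $\nu\ge0$ with $\int_0^\infty x\nu(x)\,dx<\infty$ such that, for all $x>0$ and all powers of two $L$,*

$$\mathrm P(|\xi_L|>x)\le2\exp\Big(-\frac{x^2}{16\sigma^2L}\Big)+L\nu(x).$$

**Proof:** Let $J',J''$ be the halves of a dyadic interval $J$. The sum of independent copies of $\xi(J')$ and $\xi(J'')$ is smaller than $\xi(J)$ in the convex order (see [8]). Indeed, for a smooth convex $f$ with bounded second derivative, the difference of the expectations is

$$\iint f''(x+y)\,\mathrm{Cov}\big(\mathbf 1\{\xi(J')>x\},\mathbf 1\{\xi(J'')>y\}\big)\,dx\,dy\ge0 .$$

We use Skorokhod embedding in the following form (Chacon [5]). If two laws of finite variance are in convex order, a Brownian motion started from the smaller one can be stopped so as to have the larger one, at a time whose mean is the difference of the variances.

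Attach independent Brownian motions $b_J$ to the dyadic intervals, together with any randomization needed. Define recursively

$$s_J=s_{J'}+s_{J''}+b_J(\rho_J),$$

where the starting point $s_{J'}+s_{J''}$ is read as $0$ when $J$ is a singleton. The stopping time $\rho_J$ is chosen as above, by a rule depending only on $|J|$, so that $s_J$ has the law of $\xi(J)$.

Let $\tau_J$ be the sum of $\rho_I$ over all dyadic $I\subset J$, and write $\tau_L=\tau_{(0,L]}$. Then $\mathrm E\tau_L=v_L$. Concatenating the stopped paths, halves before their union, represents $\xi_L$ in law as $b(\tau_L)$, where $b$ is a Brownian motion in a filtration for which $\tau_L$ is a stopping time.

We claim that $2^{-k}\tau_{2^k}\to\sigma^2$ almost surely. Put $R=\sum_{i\ge0}2^{-i}\rho_{(0,2^i]}$, so that $\mathrm ER=\sigma^2$. The automorphisms of the binary tree of dyadic subintervals of $(0,2^k]$ act by permuting the attached randomness. They preserve the probability and permute the $\rho_J$ accordingly. Their invariant $\sigma$-fields $\mathcal G_k$ decrease with $k$, and averaging over the group gives

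$$2^{-k}\tau_{2^k}=\sum_{i\le k}2^{-i}\,\mathrm E(\rho_{(0,2^i]}\mid\mathcal G_k)\le\mathrm E(R\mid\mathcal G_k).$$

The right side converges almost surely to a variable with mean $\sigma^2$. For each fixed length the $\rho_J$ are independent and identically distributed, so the strong law shows that the lower limit of the left side is at least $\sigma^2$. This proves the claim.

The variables $\tau_{(2^k,2^{k+1}]}$ are independent and bounded by $\tau_{2^{k+1}}-\tau_{2^k}$. By the claim and the second Borel–Cantelli lemma, the numbers $\pi_k=\mathrm P(\tau_{2^k}>2\sigma^22^k)$ are summable. Also $\pi_k\le1/2$.

Let $t\ge2\sigma^2L$, and choose $k$ with $2\sigma^22^k\le t<2\sigma^22^{k+1}$. Since $\tau_{2^k}$ dominates $2^k/L$ independent copies of $\tau_L$, we have $1-\pi_k\le\exp(-2^k\mathrm P(\tau_L>t)/L)$. Hence

$$\mathrm P(\tau_L>t)\le Lg(t),\qquad g(t)=2\sum_{k:\ 2\sigma^22^{k+1}>t}2^{-k}\pi_k,$$

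and $g$ is nonincreasing and integrable on $(0,\infty)$.

Put $t_i=\max\{2\sigma^2L,4^{-i}x^2\}$ for $i\ge0$. If $|b(\tau_L)|>x$, one of the following occurs:

- $|b|$ exceeds $x/2$ before time $2\sigma^2L$;
- $\tau_L>t_0$;
- for some $i$ with $t_{i+1}<t_i$, we have $\tau_L>t_{i+1}$ and $|b-b(t_{i+1})|$ exceeds $(2/3)^ix/6$ on $[t_{i+1},t_i]$.

The two events in the last case are independent. The Gaussian maximal inequality therefore gives the lemma with

$$\nu(x)=g(x^2)+2\sum_{i\ge0}e^{-(16/9)^i/72}\,g(4^{-i-1}x^2).\qquad■$$

The next lemma turns convergence in probability of a block statistic into an almost sure statement. Write $\lambda_n=\log\log_2n$.

**Lemma 5** *Assume* (A1) *and* (A2), *and let $n$ run through the large powers of two. Let $N_n$ be powers of two with $N_n/\lambda_n\to\infty$ and $N_n\le\lambda_n^{3/2}$, and put $L_n=n/N_n$. Let $W_{n,1},W_{n,2},\dots$ be the values of one nonnegative 1-Lipschitz function on consecutive blocks of length $L_n$. If $W_{n,1}/\sqrt{L_n}\to0$ in probability, then*

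$$\sum_n\mathrm P\Big(\sum_{b\le N_n}W_{n,b}^2>\varepsilon^2n\Big)<\infty\qquad\text{for every }\varepsilon\in(0,1).$$

**Proof:** Both $n$ and $l$ denote powers of two, and we often drop the index $n$. By stationarity we may suppose that the first block is $(0,L]$.

Call $(n,l)$ admissible if $n\ge n_0$ and $L_n\le l<n$, where $n_0$ will be taken large. Sums and maxima involving both indices run over admissible pairs. For these pairs $\lambda_l\le\lambda_n\le2\lambda_l$, and each index has at most $C\log\lambda_n$ partners. Constants may depend on $\varepsilon$, but not on $n_0$.

The numbers

$$\delta_l=\frac1l\mathrm{Cov}\big(\xi((0,l]),\xi((l,2l])\big)=\frac{v_{2l}}{2l}-\frac{v_l}l$$

are nonnegative and summable. By Lemma 3, $e_n=\mathrm EW_1^2/L\to0$. Lemmas 1(b) and 4 give, after rescaling $\nu$,

$$\mathrm P(W_1>x)\le8e^{-cx^2/L}+L\nu(x),\qquad x\ge C\sqrt L.\tag{4}$$

Since $N_n/\lambda_n\to\infty$, it follows that

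$$\sum_nN\,\mathrm P(W_1>\varepsilon\sqrt n/2)<\infty,\qquad \frac{\mathrm E(W_1^2\wedge n)^2}{nL}\le\frac CN+\frac4n\int_0^{\sqrt n}x^3\nu(x)\,dx.\tag{5}$$

The last term is summable over $n$.

For a dyadic interval $J$ of length $l\ge L$ define

$$Z_{n,J}=\Big(\sum_{\text{blocks }b\subset J}W_b^2\Big)^{1/2}\wedge\sqrt n .$$

This variable is 1-Lipschitz on $J$, and $\mathrm EZ_{n,J}^2\le e_nl$. We must show that $p_n(\varepsilon)=\mathrm P(Z_{n,(0,n]}>\varepsilon\sqrt n)$ is summable.

*Step 1: a weaker bound.* We show that, for every $\varepsilon$,

$$\sum_n\lambda_n^{-1/4}p_n(\varepsilon)<\infty.\tag{6}$$

The variables $A_b=W_b^2\wedge n$ are $2\sqrt n$-Lipschitz. Separating one block at a time, and applying Lemma 1(a) to real and imaginary parts, gives

$$\Big|\mathrm Ee^{iu\sum_bA_b/n}-\prod_b\mathrm Ee^{iuA_b/n}\Big|\le Cu^2\sum_{L\le l<n}\delta_l .$$

Apply Fourier inversion to a smooth compactly supported function with values in $[0,1]$ that equals $1$ on $[0,\varepsilon^2/2]$ and $0$ on $[\varepsilon^2,\infty)$. With $A_b^*$ independent copies of $A_1$, we obtain

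$$p_n(\varepsilon)\le\mathrm P\Big(\sum_bA_b^*>\varepsilon^2n/2\Big)+C\sum_{L\le l<n}\delta_l .$$

Fix a large $K$. By (4) and a quantile coupling, $(A_b^*-KL)_+\le A_b'+A_b''$, with nonnegative pairs independent over $b$ that satisfy

$$\mathrm P(A_b'>y)\le16e^{-cK-cy/L},\qquad \mathrm P(A_b''>y)\le2L\,\nu(\sqrt{KL+y})\,\mathbf 1\{KL+y<n\}.$$

We bound the probability that each of the three sums $\sum(A_b^*\wedge KL)$, $\sum A_b'$ and $\sum A_b''$ exceeds $\varepsilon^2n/6$. For the first, Hoeffding's inequality and $e_n\to0$ give $e^{-c'N}$. For the second, $\mathrm Ee^{cA_b'/(2L)}\le1+16e^{-cK}$ gives a bound of the same form if $K$ is large. For the third we use Markov's inequality. Altogether,

$$p_n(\varepsilon)\le2e^{-c'N}+C\int_{\sqrt L}^{\sqrt n}x\nu(x)\,dx+C\sum_{L\le l<n}\delta_l .$$

Each $x$ and each $l$ occurs for at most $C\log\lambda_n$ values of $n$. This proves (6).

*Step 2: a variance recursion.* Put $R_{n,l}=\kappa\sqrt n\,(l/n)^{1/12}$, with $\kappa>0$ so small that $\sum_lR_{n,l}\le\varepsilon\sqrt n/4$. For $|J|=l$ define

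$$\zeta_J=\max_n(Z_{n,J}-R_{n,l})_+,\qquad \beta_l=\mathrm E\zeta_J/\sqrt l .$$

The variable $\zeta_J$ is still 1-Lipschitz. This will let us use each $\delta_l$ once, instead of once for every admissible $n$. We shall prove

$$\beta_l\le C/\lambda_l+C\bar\omega_l\qquad\text{with}\quad\sum_l\bar\omega_l<\infty.\tag{7}$$

For the moment restrict admissible pairs to $n\le M$. No constant will depend on $M$.

Let $m_n=\max_{L\le l\le n}\mathrm{Var}(Z_{n,(0,l]}^2)/(nl)$. For $n_0$ large we have $\mathrm EZ^2\le R^2/4$, where $Z=Z_{n,J}$ and $R=R_{n,l}$. Therefore $(Z-R)_+$ is bounded both by $Z^2/R$ and by $2(Z^2-\mathrm EZ^2)^2/R^3$. These bounds give

$$\beta_l\le C\sup_{n\ge n_0}e_n,\qquad \beta_l\le C\sum_n(l/n)^{1/4}m_n.\tag{8}$$

Let $J',J''$ be the halves, of length $l$, of $J$. Since $Z_J^2=(Z_{J'}^2+Z_{J''}^2)\wedge n$,

$$\mathrm{Var}\,Z_J^2\le2\,\mathrm{Var}\,Z_{J'}^2+2\,\mathrm{Cov}(Z_{J'}^2,Z_{J''}^2).$$

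On each half write $Z^2=(Z\wedge2R)^2+(Z^2-4R^2)_+$. The first term is $4R$-Lipschitz. The second is at most $4\zeta^2\wedge n$, and both it and $Z^2$ are $2\sqrt n$-Lipschitz. By Lemma 1(a),

$$\frac{\mathrm{Cov}(Z_{J'}^2,Z_{J''}^2)}{nl}\le16\kappa\Big(\frac ln\Big)^{1/12}\delta_l+r_{n,l},\qquad r_{n,l}=\frac{\mathrm E\big[(4\zeta_{J'}^2\wedge n)(4\zeta_{J''}^2\wedge n)\big]}{nl}.$$

Iterating from $l=L$ and using (5), we find a constant $C_1$ and a summable sequence $a_n\ge0$ such that

$$m_n\le C_1/\lambda_n+a_n+\sum_lr_{n,l}.\tag{9}$$

For $0<x\le y$, splitting the sum at $x^2$ and $y^2$ gives

$$\sum_n\frac{(x^2\wedge n)(y^2\wedge n)}n\le Cx^2\big(1+\log(y/x)\big)\le Cxy .$$

Hence, by Lemma 1(a) again,

$$\sum_nr_{n,l}\le\frac Cl\mathrm E(\zeta_{J'}\zeta_{J''})\le C(\delta_l+\beta_l^2).\tag{10}$$

Put $\omega_n=(m_n-2C_1/\lambda_n)_+$ and $\bar\omega_l=\sum_n(l/n)^{1/4}\omega_n$. The inequality in (7) follows from (8), and it implies $\beta_l^2\le C/\lambda_l^2+C\beta_l\bar\omega_l$. By (10), for a suitable $C_2$,

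$$\sum_n(r_{n,l}-C_2/\lambda_l^2)_+\le C(\delta_l+\beta_l\bar\omega_l).$$

For $n_0$ large, the sum of $C_2/\lambda_l^2$ over the partners of $n$ is at most $C_1/\lambda_n$. So (9) gives

$$\sum_{n_0\le n\le M}\omega_n\le C+C\Big(\sup_l\beta_l\Big)\sum_{n_0\le n\le M}\omega_n .$$

By (8), the coefficient of the last sum is at most $1/2$ for $n_0$ large. Since $\omega_n$ does not depend on $M$, we conclude that $\sum\omega_n<\infty$. Dropping the restriction $n\le M$ now gives (7).

*Step 3: conclusion.* Put $u_L=\varepsilon\sqrt n/2$ and $u_{2l}=u_l+R_{n,l}$, so that $u_n\le3\varepsilon\sqrt n/4$. Let

$$F_J=\min\Big\{1,\ \frac4{\varepsilon\sqrt n}(Z_J-u_{|J|})_+\Big\}.$$

Then $p_n(\varepsilon)\le\mathrm EF_{(0,n]}$. We have $Z_J\le Z_{J'}+Z_{J''}$, so $F_J=0$ unless the larger of $Z_{J'},Z_{J''}$ exceeds $\varepsilon\sqrt n/4$. If this is $Z_{J'}$, use $Z_J-u_{2l}\le(Z_{J'}-u_l)+\zeta_{J''}$, and argue symmetrically otherwise. Thus

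$$F_J\le F_{J'}+F_{J''}+\frac4{\varepsilon\sqrt n}\Big(\zeta_{J''}\mathbf 1\{Z_{J'}>\varepsilon\sqrt n/4\}+\zeta_{J'}\mathbf 1\{Z_{J''}>\varepsilon\sqrt n/4\}\Big).\tag{11}$$

Define $\zeta_J'=\max_n(Z_{n,J}-\varepsilon\sqrt n/8)_+$ and $\alpha_l=\mathrm E\zeta_J'/\sqrt l$ for $|J|=l$. Summing a geometric series,

$$\sum_n\sqrt n\,\mathbf 1\{Z_{n,J}>\varepsilon\sqrt n/4\}\le C\zeta_J' .$$

Iterate (11) down to the blocks, noting that $(0,n]$ contains $n/(2l)$ dyadic intervals of length $2l$. Take expectations and sum over $n$. By (5) and Lemma 1(a),

$$\sum_{n\ge n_0}p_n(\varepsilon)\le C+C\sum_l(\delta_l+\alpha_l\beta_l).$$

The bound $\mathrm E(Z_{n,J}-\varepsilon\sqrt n/8)_+\le Cl/\sqrt n$ shows that $\alpha_l$ is bounded. Also $\alpha_l\le\sum_n\sqrt{n/l}\;p_n(\varepsilon/8)$, so

$$\sum_l\frac{\alpha_l}{\lambda_l}\le C\sum_n\frac{\sqrt{N_n}}{\lambda_n}\,p_n(\varepsilon/8)<\infty$$

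by (6) and $N_n\le\lambda_n^{3/2}$. Together with (7), this gives $\sum_l\alpha_l\beta_l<\infty$. ■

## 3 Main results

For an array $g=(g_{a,b})_{a<b}$ and $r\ge1$, define the $r$-variation

$$[g]_r=\sup_{a_0<\dots<a_m}\Big(\sum_k|g_{a_{k-1},a_k}|^r\Big)^{1/r},\qquad [g]_\infty=\sup_{a<b}|g_{a,b}|.$$

For a path we use the array of its increments. Clearly

$$[g]_r\le[g]_\infty^{1-s/r}[g]_s^{s/r},\qquad 1\le s<r.\tag{12}$$

Fix real numbers $t_1\le\dots\le t_n$. For $0\le a<b\le n$ and $q,Q\ge0$ put

$$S_{a,b}=\sum_{a<i\le b}U_i,\qquad T_{a,b}(q)=\sum_{\substack{a<i<j\le b\\ t_j-t_i\le q}}U_iV_j,\qquad \Omega_Q=\max_{t_b-t_{a+1}\le Q}|S_{a,b}|.$$

For large $q$, $T(q)$ is the full iterated sum. For $t_i=i$ it is the iterated sum truncated at lag $q$.

**Theorem 1** *Assume* (A1) *and let $p>2$. There is a constant $C_p$, depending only on $p$, such that*

$$\mathrm E[S]_p^2+\mathrm E\max_{q\ge0}[T(q)]_{p/2}\le C_pv_n.\tag{13}$$

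*Moreover, with $\theta=(1-2/p)/12$, for every $Q\ge0$,*

$$\mathrm E\max_{0\le q\le Q}[T(q)-\mathrm ET(q)]_{p/2}\le C_p\,v_n^{1-\theta}\,(\mathrm E\Omega_Q^2)^\theta.\tag{14}$$

**Proof:** By scaling we may take $v_n=1$. Let $H$ run through $1/2,1/4,\dots$, and put $D=U^H-U^{2H}$. By Lemma 2, $|D|_*\le6H$ and $\||D|_1\|_2\le4/H$.

By (12), the $p$-variation of the partial sums of $D$ has $L^2$ norm at most $CH^{1-2/p}$. The sequence $U$ is the sum of all these differences and of $U^1$, and $\||U^1|_1\|_2\le2$. This proves the bound for $[S]_p$. In the same way $\Omega_Q\le2+|U^1|_1$, so $\|\Omega_Q\|_2\le4$.

Let $R=R(a,b,q)$ be the set of pairs occurring in $T_{a,b}(q)$, and write $T_R(u,u')=\sum_{(i,j)\in R}u_iu_j'$. Every row and every column of $R$ is an interval. Hence

$$|T_R(u,u')|\le|u|_*\sum_{a<j\le b}|u_j'|,\qquad |T_R(u,u')|\le|u'|_*\sum_{a<i\le b}|u_i|.\tag{15}$$

Consider

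$$G^H=T(U^H,V^H)-T(U^{2H},V^{2H})=T(D,V^H)+T(U^{2H},V^H-V^{2H}).$$

By (15) and Lemma 2(c),

$$\mathrm E\max_q[G^H(q)-\mathrm EG^H(q)]_1\le C.\tag{16}$$

The main point is that the centered array is also uniformly small:

$$\mathrm E\max_R|G_R^H-\mathrm EG_R^H|\le C\sqrt H\log(2/H)\le CH^{1/3}.\tag{17}$$

We prove this for $T(D,V^H)$. The other summand is treated in the same way, with the two factors exchanged.

Put $K=\sqrt H$ and $D'=V^H-V^K$. By (15), $\max_R|T_R(D,V^K)|\le6H|V^K|_1$, whose mean is at most $3K$. It remains to treat $\Phi_R=T_R(D,D')$. Since $|D|_*\le6H$ and $|D'|_*\le4K$, Lemma 2(b) and (15) show that $\Phi_R$ is $20K$-Lipschitz.

Give the pair $(i,j)$ the weight $\mu(i,j)=\mathrm E|D_iD_j'|$. By the Cauchy–Schwarz inequality, the total weight is at most $16H^{-2}$. The set $R$ is the intersection of $\{i<j\}$ with

$$\{i>a\},\qquad\{j\le b\},\qquad\{t_j-t_i\le q\},$$

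and each of these three sets runs through a finite nested family. Classify the members $E$ of each family by the integer part of $\mu(E)/H$. This divides the parameters $(a,b,q)$ into at most $(17H^{-3})^3$ classes.

Within a class $\mathcal C$, the sets $R$ differ only on one fixed set of weight at most $3H$. Comparing with one member of the class and using Lemma 1(a),

$$\mathrm E\max_{R\in\mathcal C}|\Phi_R-\mathrm E\Phi_R|\le20K+6H.$$

These maxima are $20K$-Lipschitz, so Lemma 1(c), applied over the classes, proves (17).

Now (12), (16), (17) and Hölder's inequality give

$$\mathrm E\max_q[G^H(q)-\mathrm EG^H(q)]_{p/2}\le CH^{4\theta}.$$

Let $\eta\le1$ be a power of $1/2$. Since $|U_i-U_i^H|\le2H$, and similarly for $V$,

$$T=T(U^\eta,V^\eta)+\sum_{H\le\eta/2}G^H,$$

with convergence in $L^1$. For $q\le Q$, Lemma 2(a) gives $[T(U^\eta,V^\eta)(q)]_1\le\Omega_Q|V^\eta|_1$. The left side of (14) is therefore at most

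$$C_p\eta^{4\theta}+4\|\Omega_Q\|_2/\eta .$$

Choosing $\eta$ between $\|\Omega_Q\|_2^{1/2}/4$ and $\|\Omega_Q\|_2^{1/2}/2$ proves (14); the case $\Omega_Q=0$ is trivial. Finally, $[\mathrm ET(q)]_1\le\sum_{i<j}\mathrm{Cov}(U_i,V_j)\le1$, so (14) with $Q$ large completes the proof of (13). ■

For $0\le s\le t\le1$ define

$$\mathbb B^n_{s,t}=\frac1n\sum_{ns<i<j\le nt}Y_i\otimes Y_j,\qquad \mathbb B_{s,t}=\int_s^t(B_u-B_s)\otimes dB_u+(t-s)\Lambda,$$

where the integral is taken in Itô's sense.

**Theorem 2** *Under* (A1) *and* (A2), *the pair $(B^n,\mathbb B^n_{0,\cdot})$ converges in law to $(B,\mathbb B_{0,\cdot})$ in the Skorokhod space. Moreover, copies of these processes can be defined on one probability space so that, for every $p>2$,*

$$[B^n-B]_p+[\mathbb B^n-\mathbb B]_{p/2}\longrightarrow0\qquad\text{in probability}.$$

**Proof:** Fix $m\ge1$ and take $t_i=\lceil im/n\rceil$. Separating the pairs with $t_i=t_j$ gives

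$$\mathbb B^n_{0,t}=\sum_{k=1}^mB^n_{(k-1)/m}\otimes\big(B^n_{t\wedge(k/m)}-B^n_{t\wedge((k-1)/m)}\big)+\Delta^{n,m}_t,$$

where each entry of $\Delta^{n,m}_t$ has the form $T_{0,\lfloor nt\rfloor}(0)/n$.

The iterated sum over an interval of length $l\le n$ has mean $\sum_{k<l}(l-k)\gamma_k=l\Lambda+o(n)$, uniformly in $l$. Thus $\mathrm E\Delta^{n,m}_t\to t\Lambda$ uniformly in $t$. Since (3) holds for every $Q_n=o(n)$, we have $\lim_m\limsup_n\mathrm E\Omega_0^2/n=0$. Hence, by (14),

$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathrm E\sup_t|\Delta^{n,m}_t-t\Lambda|=0 .$$

For fixed $m$, the Riemann sum converges in law, jointly with $B^n$, to the corresponding sum for $B$. As $m\to\infty$, the latter converges to the Itô integral uniformly in probability. The first assertion follows from the usual approximation theorem [1, Theorem 4.2].

The limit is continuous, so Skorokhod's representation gives copies that converge uniformly almost surely. The identity

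$$\mathbb B_{s,t}=\mathbb B_{0,t}-\mathbb B_{0,s}-B_s\otimes(B_t-B_s),$$

which also holds for $(B^n,\mathbb B^n)$, makes the convergence uniform in $(s,t)$. Let $2<p'<p$. By (13), $[B^n]_{p'}$ and $[\mathbb B^n]_{p'/2}$ are bounded in $L^1$. By Fatou's lemma the corresponding variations of the limit are finite. Now apply (12) to the differences. ■

The range $p>2$ is optimal, because Brownian motion has infinite 2-variation.

**Remark.** Theorem 2 is the form of convergence required by the continuity theorem for rough differential equations with jumps (Friz and Zhang [11]). For vector fields $f_1,\dots,f_d$ of class $C_b^3$, it follows that the recursion $x_i=x_{i-1}+n^{-1/2}\sum_\alpha f_\alpha(x_{i-1})Y_i^\alpha$, with $x_0$ fixed, satisfies $x_{\lfloor n\cdot\rfloor}\Rightarrow x$, where

$$dx=\sum_\alpha f_\alpha(x)\,dB^\alpha+\sum_{\alpha,\beta}\Lambda^{\alpha\beta}(f_\alpha\cdot\nabla)f_\beta(x)\,dt .$$

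We turn to the estimation of $\Lambda$. Suppose that we observe $U_i'=U_i+\mu_U$ and $V_i'=V_i+\mu_V$, with unknown means. Put $c_k=\mathrm E(U_1V_{k+1})$ and, with bars denoting sample means,

$$\widehat c_{k,n}=\frac1{n-k}\sum_{i\le n-k}U_i'V_{i+k}'-\bar U'\bar V',\qquad \widetilde c_{k,n}=\frac1{n-k}\sum_{i\le n-k}(U_i'-\bar U')(V_{i+k}'-\bar V').$$

In the setting (2), where the indicators are observed, $c_k=\varphi_k(s,t)$ and $\widehat c_{k,n}=\widehat\varphi_{k,n}(s,t)$.

**Theorem 3** *Assume* (A1) *and* (A2), *and let $Q_n$ be positive integers.*

(a) *If $Q_n=o(n)$, then $\max_{q\le Q_n}\big|\sum_{k=1}^q(\widetilde c_{k,n}-c_k)\big|\to0$ in $L^1$.*

(b) *If $Q_n=o(n/\log\log n)$, the same maximum tends to $0$ almost surely.*

(c) *If $Q_n=O(\sqrt n)$, then $\max_{q\le Q_n}\big|\sum_{k=1}^q(\widehat c_{k,n}-c_k)\big|\to0$ almost surely.*

*In particular, let $X_n$ be strictly stationary and associated, with $\Gamma(s,s)$ and $\Gamma(t,t)$ finite. Then (1) converges almost surely to $\Lambda(s,t)$ for any truncation points, possibly chosen from the data, such that $q_n\to\infty$ and $q_n=O(\sqrt n)$ almost surely.*

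**Proof:** Take $t_i=i$, and let $\Omega$ now denote the larger of the two variables $\Omega_{Q_n}$ formed from $U$ and from $V$. Put $g_k=(n-k)^{-1}\sum_{i\le n-k}U_iV_{i+k}$. For $Q_n\le n/2$, summation by parts gives

$$\max_{q\le Q_n}\Big|\sum_{k=1}^q(g_k-c_k)\Big|\le\frac Cn\max_{q\le Q_n}|T_{0,n}(q)-\mathrm ET_{0,n}(q)|.\tag{18}$$

With $S^V$ denoting the partial sums of $V$, direct expansion gives

$$\widetilde c_{k,n}-g_k=\bar U\bar V-\frac{\bar VS_{0,n-k}+\bar US^V_{k,n}}{n-k},\tag{19}$$

$$\widehat c_{k,n}-g_k=-\bar U\bar V-\frac{\mu_V(S_{n-k,n}-k\bar U)+\mu_U(S^V_{0,k}-k\bar V)}{n-k}.\tag{20}$$

The absolute value of (19) is at most $5|U|_*|V|_*/n^2$. Hence (a) follows from (18), (3) and Theorem 1.

For (b) and (c) we prove that, if $Q_n=o(n/\log\log n)$, then almost surely

$$\max_{q\le Q_n}|T_{0,n}(q)-\mathrm ET_{0,n}(q)|+\Omega^2+\frac{Q_n}n\big(|U|_*^2+|V|_*^2\big)=o(n).\tag{21}$$

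Let $n$ be a power of two and put $Q=\max_{m\le n}Q_m$, so that $Q=o(n/\lambda_n)$. Choose $N$ and $L=n/N$ as in Lemma 5, with $Q/L\to0$.

On an interval $I$ of length $L$, let $\Omega_I$ be the largest absolute sum of at most $Q+1$ consecutive terms of $U$ or of $V$. Define

$$W_I^2=\Omega_I^2+\max_{q\le Q}\ \max_{(a,b]\subset I}|T_{a,b}(q)-\mathrm ET_{a,b}(q)|,\qquad W_I\ge0 .$$

A perturbation of the data of $\ell^1$ size $h$ changes $\Omega_I$ by at most $h$, and each $T_{a,b}(q)$ by at most $2\Omega_Ih+h^2$. The new value of $W_I^2$ is thus at most $(W_I+2h)^2$, so $W_I$ is 2-Lipschitz. By (3) and (14), $\mathrm EW_I^2=o(L)$.

Put $x_k=kL/2$ and $I_k=(x_k,x_{k+2}]$. Apply Lemma 5 to $W_{I_k}/2$, separately for even and odd $k$. It gives $\sum_{k<2N}W_{I_k}^2=o(n)$ almost surely.

For $n$ large we have $Q+1\le L/2$. If $k\ge1$ and $x_k<m\le n$, the pairs in $T_{0,m}(q)$ with $j\in(x_k,x_{k+1}]$ contribute

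$$T_{x_{k-1},\,x_{k+1}\wedge m}(q)-T_{x_{k-1},\,x_k}(q).$$

The pairs with $j\le x_1$ lie in $I_0$. Every window in $(0,n]$ of at most $Q+1$ terms lies in some $I_k$. So, for every sample size $m\le n$, the first two terms of (21) are together at most $3\sum_kW_{I_k}^2$.

For the third term, apply Lemma 5 to $W_b=\sqrt{Q/L}\,|U^{(b)}|_*$, where $U^{(b)}$ is the restriction of $U$ to the $b$-th block. Its second moment is $O(Q)=o(L)$ by (13). The Cauchy–Schwarz inequality gives

$$\frac Qn|U|_*^2\le\sum_{b\le N}W_b^2=o(n),$$

and likewise for $V$. This proves (21) for all sample sizes.

Part (b) follows from (18), (19) and (21). For (c), the sum of the absolute values of (20) over $k\le Q_n$ is at most

$$Q_n|\bar U\bar V|+C\frac{Q_n}n\Omega+C\frac{Q_n^2}n(|\bar U|+|\bar V|).$$

By (21), this tends to $0$ almost surely when $Q_n=O(\sqrt n)$. The last assertion follows by applying (c) with $Q_n=\lceil K\sqrt n\rceil$ for every integer $K\ge1$, since $\sum_k\varphi_k(s,t)$ converges. ■

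## 4 Two examples

We show that the orders in parts (c) and (b) of Theorem 3 cannot be enlarged, already in the setting (2).

**Example 1.** Let $q_n/\sqrt n\to\infty$ and $q_n\le n^{3/5}$. We construct a strictly stationary associated sequence, with bounded density and with $\Gamma$ finite everywhere, for which (1) is not strongly consistent. Taking $q_n=Q_n\wedge\lfloor n^{3/5}\rfloor$ then shows that (c) fails for every $Q_n$ with $Q_n/\sqrt n\to\infty$.

Put $h_j=\lceil\max_{j\le n\le2j}n/q_n\rceil$, so that $h_j=o(\sqrt j)$. For $r\ge1$ choose $j_r$ such that $H_r=\max_{j\le j_r}h_j$ satisfies $H_r^2/j_r\le2^{-r-1}$. Let $\ell_j$, $j\in\mathbb Z$, be independent, each with mass $1/j_r$ at $H_r$ for every $r$ and the remaining mass at $0$. Then

$$\mathrm E\ell_0^2\le1/2,\qquad \sum_{j\ge1}\mathrm P(\ell_j\ge h_j)=\infty .$$

Let $J_i$ be the indicator that $\ell_j>i-j$ for some $j\le i$. Put $X_i=\eta_i-J_i$, where the $\eta_i$ are uniform on $(0,1)$, independent of each other and of the $\ell_j$.

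The $X_i$ are nondecreasing functions of the independent variables $\eta_j$ and $-\ell_j$, so they are associated. Moreover

$$\varphi_k(s,t)\le\mathrm{Cov}(J_0,J_k)\le\sum_{m\ge k}\mathrm P(\ell_0>m),$$

which is summable in $k$. Take $s=t=0$. Then $U_i=V_i=J_i-a$ almost surely, where $a=\mathrm EJ_0\in(0,1/2]$.

Let $E_j$ be the event that $|S_{j-1-k,\,j-1}|\le j^{1/3}$ for all $k\le(2j)^{3/5}$. It depends only on the $\ell_i$ with $i<j$, and $\mathrm P(E_j)\to1$ by (13). Hence $\sum_j\mathbf 1_{E_j}\mathrm P(\ell_j\ge h_j)=\infty$ almost surely. By the conditional Borel–Cantelli lemma, $E_j\cap\{\ell_j\ge h_j\}$ occurs infinitely often.

For such a $j$ put $n=j+h_j-1$. Then $S_{n-k,n}\ge(1-a)(k\wedge h_j)-j^{1/3}$ for $k\le q_n$. Since $h_jq_n\ge n$ and $h_j=o(q_n)$,

$$\sum_{k\le q_n}\frac{S_{n-k,n}}{n-k}\ge1-a-o(1).$$

By (21) with $Q_n=\lceil n^{4/5}\rceil$, we have $S_{0,n}=o(n^{3/5})$ almost surely. So the other terms of (20) contribute $o(1)$ when summed over $k\le q_n$. With (18) and (21), we conclude that

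$$\liminf_n\sum_{k=1}^{q_n}\widehat\varphi_{k,n}(0,0)\le\Lambda(0,0)-a(1-a)\qquad\text{almost surely}.$$

**Example 2.** Let the $X_i$ be independent and uniform on $(0,1)$, and let $U_i=V_i=2\cdot\mathbf 1\{X_i\le1/2\}-1$. This is (2) up to a factor $2$, and all the $c_k$ vanish. Take $q_n=\lfloor cn/\log\log n\rfloor$ with any $c>0$.

For $n=2^j$ put $\mu^2=(\log j)/n$. Let $\mathrm P_j$ be the law under which the signs $U_i$ are independent, with mean $\mu$ on $(n/2,3n/4]$, mean $-\mu$ on $(3n/4,n]$ and mean $0$ elsewhere.

Under $\mathrm P_j$, the sum $\sum_{k\le q_n}g_k$ has mean $(1+o(1))q_n\mu^2/2\to c/2$ and variance $O(q_n/n)$. Also $\bar U=O(n^{-1/2})$ and $|U|_*=O(\sqrt{n\log j})$ in probability, so the sum of the terms (19) tends to $0$ in probability. Therefore the event

$$E_j=\Big\{\sum_{k\le q_n}\widetilde c_{k,n}>c/4\Big\}$$

satisfies $\mathrm P_j(E_j)\to1$.

The densities $D_j=d\mathrm P_j/d\mathrm P$ are independent under $\mathrm P$, have mean $1$, and satisfy $\mathrm ED_j^2=(1+\mu^2)^{n/2}\le\sqrt j$. Their average over $m<j\le2m$ thus tends to $1$ in $L^2$. Consequently

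$$\mathrm P\Big(\bigcup_{m<j\le2m}E_j\Big)\ge\frac1m\sum_{m<j\le2m}\mathrm P_j(E_j)-o(1)\longrightarrow1 .$$

So $E_j$ occurs infinitely often almost surely, and the recentered estimator is not strongly consistent. The range in Theorem 3(b) therefore cannot be improved even for bounded independent variables.
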